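\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Strategy-proof location with monetary compensations when agents are single-peaked or single-dipped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A public facility is to be placed at one of finitely many sites on a line. As in \citet{agv} and \citet{gallo}, it is known which agents have single-peaked and which have single-dipped preferences. Unlike in those papers, utilities are quasi-linear and compensations are allowed. We study the deterministic rules that compensations can make strategy-proof. First, every such rule with at least three outcomes either is an affine maximizer or lets one of the two groups preselect, for generic reports, at most two alternatives. This is a counterpart of Roberts' theorem for the domain, and it uses no further axiom. Second, we characterize the type-anonymous rules up to tie-breaking, provided that each group is empty or has at least three members. They form four explicit families: medians followed by a monotone binary choice, weighted utilitarian rules, and two kinds of rules that are utilitarian for one group with specified exceptions. Finally, under type-anonymity and budget balance, preselection by one group is unavoidable.
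\end{abstract}

\textit{JEL-Numbers:} D71, D82, H41.

\section*{Introduction}

A town has to choose a site for a stadium. Some residents want it nearby, others want it far away, and the town is prepared to compensate those who lose. Which decision rules can it use if nobody is to gain from misreporting?

Without compensations the answer is known. When all preferences are single-peaked, the strategy-proof rules are generalized medians \citep{moulin,bj}. When all are single-dipped, at most two alternatives can ever be selected \citep{bbm,manjunath}. \citet{agv} considered a society with both kinds of agents, whose types are public. They proved that a strategy-proof rule has two steps: the single-peaked agents preselect one alternative or two contiguous ones, and a vote decides between the latter. \citet{gallo} added \emph{type-anonymity}, that is, equal treatment within each group. She showed that the first step is then a median and the second a vote with double quotas.

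These results leave the two groups in very different positions. However many they are, and however much they have at stake, the opponents of the facility can only choose between two neighboring sites picked by its supporters. Compensation is the usual remedy in siting problems \citep{kk}, so it matters whether and how it changes this conclusion.

For unrestricted quasi-linear preferences and three or more outcomes, \citet{roberts} proved that only affine maximizers can be made strategy-proof by transfers. His theorem has been extended to neutral rules on open interval domains \citep{ms} and to domains in which pairs of alternatives can be elevated \citep{cmt}. It fails on our domain, where medians are strategy-proof. For single-peaked valuations, \citet{mpr} showed that implementability is equivalent to two-cycle monotonicity. This gives a test for a given rule but does not describe the rules that pass it. \citet{mm} treat the case of two alternatives. To our knowledge, no description of the implementable rules was available for more alternatives, even for anonymous rules in a purely single-peaked society.

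We work with finitely many sites and deterministic rules, and obtain two main results. Theorem~\ref{thm1} applies to every implementable rule with at least three outcomes. Such a rule is an affine maximizer, or one group narrows the choice, for generic reports, to at most two alternatives. The two are contiguous if the single-peaked agents preselect them, and they are the two extremes if the single-dipped agents do. Roberts' conclusion therefore returns as soon as each group has a real choice among three alternatives. Under type-anonymity, this is incompatible with a balanced budget (Corollary~\ref{cor2}).

Theorem~\ref{thm2} lists all implementable and type-anonymous rules, up to tie-breaking, when each group is empty or has at least three members. One family consists of Gallo's medians with the quota vote replaced by any monotone, type-symmetric test of willingness to pay. The other three are built on sums of valuations. Since either group may be empty, the theorem also covers the classical single-peaked and single-dipped domains.

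The proofs center on the profiles at which three alternatives are tied. Near such a profile the rule is affine. This step localizes the additivity argument found in proofs of Roberts' theorem \citep{roberts,lmn,ms}. The main work is to determine when such ties exist and how far the affine form spreads through our non-convex domain. Both depend on which groups carry weight. A related phenomenon, non-linear boundaries away from triple ties, appears in the relaxed affine minimizers of \citet{ckk}.

Section~\ref{s1} sets out the model and Section~\ref{s2} recalls the two benchmark results. Sections~\ref{s3} and~\ref{s4} state the theorems, Sections~\ref{s5} and~\ref{s6} prove them, and Section~\ref{s7} discusses their limits.

\section{The model and definitions}\label{s1}

Let $X\subset\R$ be a finite set of alternatives. The finite, nonempty set of agents $N$ is partitioned into groups $A$ and $D$, of sizes $a\geq0$ and $d\geq0$. A valuation $v_i:X\to\R$ is \textbf{single-peaked} if $v_i(w)>\min\{v_i(x),v_i(y)\}$ whenever $x<w<y$. It is \textbf{single-dipped} if $-v_i$ is single-peaked.

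The set $\V_i$ of admissible valuations consists of all injective single-peaked valuations if $i\in A$, and of all injective single-dipped valuations if $i\in D$. These are the utility representations of the preferences in \citet{gallo}. Let $\V=\times_{i\in N}\V_i$. For a profile $v=(v_A,v_D)$ we write $v(x)=(v_i(x))_{i\in N}\in\R^N$. The symbol $\gg$ means strict inequality in every coordinate, and $\one=(1,\dots,1)$.

A \textbf{rule} is a function $f:\V\to X$. We label its range, in increasing order, as $\Omega=\{1,\dots,m\}$, and assume $m\geq2$. The alternatives $2,\dots,m-1$ are \textbf{interior}, and $(e,e+1)$ is a \textbf{contiguous pair}. The \textbf{peak} of an agent in $A$ is her best alternative in $\Omega$.

\textbf{Implementability:} There are transfers $t_i:\V\to\R$ that make $f$ strategy-proof. That is, for each $v\in\V$, $i\in N$ and $v_i'\in\V_i$,
\[
v_i(f(v))+t_i(v)\geq v_i(f(v_i',v_{-i}))+t_i(v_i',v_{-i}).
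\]
The transfers are \textbf{budget-balanced} if $\sum_it_i(v)=0$ for each $v$.

\textbf{Type-anonymity:} The outcome is unchanged when valuations are permuted within $A$ and within $D$.

A rule is an \textbf{affine maximizer} if there are nonnegative weights $\lambda\in\R^N\setminus\{0\}$ and constants $\kappa:\Omega\to\R$ such that $f(v)\in\argmax_{x\in\Omega}[\lambda\cdot v(x)+\kappa(x)]$ for each $v$. The \textbf{options of $D$} at $v_A$ are the outcomes $f(v_A,v_D)$ obtained as $v_D$ varies. The options of $A$ at $v_D$ are defined in the same way. A statement holds \textbf{generically} if it holds on an open and dense set.

\section{Preliminaries}\label{s2}

The two results below serve as benchmarks. Our proofs do not rely on them.

\subsection{The mixed domain without compensations}

Order the alternatives and the contiguous pairs by $1<^*(1,2)<^*2<^*(2,3)<^*\dots<^*m$.

\begin{proposition}[\citealp{gallo}]
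Let a rule defined on ordinal preferences be strategy-proof and type-anonymous. Then there are $a+1$ fixed locations, each an alternative or a contiguous pair, with the following property. If the median of the peaks and the fixed locations under $\leq^*$ is an alternative, it is selected. If it is a pair, the left alternative is selected exactly when its numbers of supporters in $A$ and in $D$ reach one of the double quotas $(q^A,q^D)$ attached to the pair.
\end{proposition}

\subsection{The unrestricted domain with compensations}

\begin{proposition}[\citealp{roberts}]
If all functions $X\to\R$ are admissible valuations and $|X|\geq3$, every implementable rule with range $X$ is an affine maximizer.
\end{proposition}

\section{Implementable rules}\label{s3}

Our first theorem shows how the two benchmarks combine.

\begin{theorem}\label{thm1}
Let $f$ be implementable and $m\geq3$. Then one of the following holds.
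\begin{itemize}
\item[(a)] $f$ is an affine maximizer that gives positive weight to some agent of each group.
\item[(b)] For generic $v_A$, the options of $D$ form a single alternative or a contiguous pair.
\item[(c)] For generic $v_D$, the options of $A$ form a single alternative or the pair $\{1,m\}$.
\end{itemize}
\end{theorem}

Statement (b) is the two-step structure of \citet{agv}. In (c) the groups exchange roles. Genericity is needed because one group may be used to break the ties of the other. The next corollary is immediate.

\begin{corollary}
Let $f$ be implementable. Suppose that each group has at least three options on a nonempty open set of subprofiles of the other group. Then $f$ is an affine maximizer.
\end{corollary}

If the compensations must finance themselves, equal treatment within groups rules out (a).

\begin{corollary}\label{cor2}
Let $f$ be type-anonymous and implementable by budget-balanced transfers, and let $m\geq3$. Then (b) or (c) holds.
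\end{corollary}

\section{Implementable and type-anonymous rules}\label{s4}

We describe rules through \textbf{procedures}, which assign to each profile a nonempty subset of $\Omega$. All the procedures below are generically single-valued. Three of them use binary choices of the following kind.

\begin{definition}
An \emph{index} is a nondecreasing function $g:\R^N\to\R$ that is invariant under permutations within $A$ and within $D$ and satisfies $g(z+s\one)=g(z)+s$ for each $s\in\R$. For $x<y$, the \emph{$g$-choice between $x$ and $y$} is $\{x\}$, $\{x,y\}$ or $\{y\}$ according to whether $g(v(y)-v(x))$ is negative, zero or positive.
\end{definition}

The average of the coordinates is an index. A vote with double quotas corresponds to the index $\min_q\max\{z^A_{(q^A)},z^D_{(q^D)}\}$, where $z^A_{(k)}$ is the $k$-th smallest coordinate in $A$, similarly for $D$, and a term with a zero quota is omitted. In the examples, $a=d=3$.

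\subsection{Median procedures}

\begin{example}
Let $m=3$ and take the fixed locations $1,(1,2),(2,3),3$. If the peaks are $1,2,3$, the median is $2$ and it is selected. If they are $1,1,3$, the median is the pair $(1,2)$. We then select whichever of $1$ and $2$ has the larger total value for the six agents.
\end{example}

\begin{definition}
A \emph{median procedure} is given by $a+1$ fixed locations, each an alternative or a contiguous pair, and an index $g_e$ for each pair $(e,e+1)$. It computes the median of the peaks and the fixed locations under $\leq^*$. If the median is an alternative, it returns that alternative. If it is $(e,e+1)$, it returns the $g_e$-choice between $e$ and $e+1$.
\end{definition}

\subsection{Procedures led by the single-peaked agents}

\begin{example}
Let $m=5$. Select the alternative of $\{1,2,3\}$ with the largest total value for $A$, unless all peaks are at least $3$. In that case select the leftmost peak, except that a majority of $D$ decides between $4$ and $5$ when all peaks are at $5$.
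\end{example}

\begin{definition}\label{defA}
Let $A\neq\emptyset$. An \emph{$A$-led procedure} is given by an interval $T=\{\ell,\dots,r\}\subseteq\Omega$ with $r\geq\ell+2$, constants $\kappa:T\to\R$, and possibly a right override and a left override. Unless an override applies, it returns $\argmax_{x\in T}[\sum_{i\in A}v_i(x)+\kappa(x)]$.
\begin{itemize}
\item[(i)] A \emph{right override} must be present if $r<m$. It may be present only if $\kappa$ attains its maximum at $r-1$ or at $r$.
\item[(ii)] It applies when all peaks are at least $r$. It returns the leftmost peak if that peak is not $m$. Otherwise it returns the $g$-choice between $m-1$ and $m$, for a fixed index $g$.
\item[(iii)] If $r=m$, this index satisfies $g(z)>0$ whenever $z_i>0$ for each $i\in A$ and
\[
\textstyle\sum_{i\in A}z_i-\min_{i\in A}z_i>\kappa(m-1)-\kappa(m).
\]
\end{itemize}
The \emph{left override} is governed by the mirror images of (i)--(iii).
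\end{definition}

Condition (iii) requires $m$ to be selected when it would win the utilitarian comparison with $m-1$ even without its least enthusiastic supporter.

\subsection{Procedures led by the single-dipped agents}

\begin{example}
Let $m=3$. Select $2$ if its total value for $D$ exceeds that of each extreme by more than one unit. Otherwise make the $g$-choice between $1$ and $3$, where
\[
g(z)=\operatorname{median}\{\bar z_A,\ \bar z_D-h(z),\ \bar z_D+h(z)\},\qquad
h(z)=\tfrac13\max\{0,\ 1-\max_{j\in D}z_j+\min_{j\in D}z_j\},
\]
and $\bar z_A,\bar z_D$ are the group averages. The agents in $A$ decide between the extremes when those in $D$ have little at stake.
\end{example}

\begin{definition}\label{defD}
Let $D\neq\emptyset$ and $m\geq3$. A \emph{$D$-led procedure} is given by constants $\kappa:\Omega\to\R$ and an index $g$ such that $g(z)=0$ whenever
\begin{equation}\label{eqD}
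\sum_{j\in D}z_j=\kappa(1)-\kappa(m)\quad\text{and}\quad\sum_{j\in D}\max\{z_j,0\}>\kappa(1)-\max_{1<w<m}\kappa(w).
\end{equation}
It returns $\argmax_{x\in\Omega}[\sum_{j\in D}v_j(x)+\kappa(x)]$ if this set contains an interior alternative. Otherwise it returns the $g$-choice between $1$ and $m$.
\end{definition}

\subsection{The characterization}

The last family is the familiar one. If both groups are nonempty, a \textbf{weighted procedure} is given by $\alpha,\beta>0$ and $\kappa:\Omega\to\R$, and returns
\[
\argmax_{x\in\Omega}\Big[\alpha\sum_{i\in A}v_i(x)+\beta\sum_{j\in D}v_j(x)+\kappa(x)\Big].
\]

\begin{theorem}\label{thm2}
Suppose that each group is empty or has at least three members.
\begin{itemize}
\item[(i)] If $f$ is implementable and type-anonymous, there is a median, $A$-led, $D$-led or weighted procedure $\Phi$ on its range such that $f(v)\in\Phi(v)$ for each $v\in\V$.
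\item[(ii)] Conversely, for each such procedure $\Phi$ on a subset of $X$, the rule $v\mapsto\min\Phi(v)$ is implementable and type-anonymous.
\end{itemize}
\end{theorem}

If $D=\emptyset$, only the median and $A$-led procedures remain, which gives a version of Moulin's theorem with transfers. If $A=\emptyset$, only binary choices and $D$-led procedures remain.

\section{The proof of Theorem~\ref{thm1}}\label{s5}

Throughout this section $f$ is implementable.

\subsection{The domain and monotonicity}

Let $U_i$ be the set of all valuations on $\Omega$, injective or not, that are single-peaked (for $i\in A$) or single-dipped (for $i\in D$). Let $U=\times_iU_i$. We call the pair $(e,e+1)$ \emph{gap} $e$, and $z_e(u)=u(e+1)-u(e)$ the vector of \emph{marginals} at that gap. Then $u\in U$ if and only if, for each $e\leq m-2$,
\begin{equation}\label{sign}
z_{e,i}>0\ \text{ or }\ z_{e+1,i}<0\quad(i\in A),\qquad\qquad z_{e,j}<0\ \text{ or }\ z_{e+1,j}>0\quad(j\in D).
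\end{equation}
So $U$ is open, and it has the following properties.
\begin{itemize}
\item[(U1)] A single-peaked or single-dipped valuation on a subset extends to one on the whole set, and restriction is an open map. In particular, restrictions of admissible profiles are dense in $U$.
\item[(U2)] If $u_i,u_i'\in U_i$ agree on a possibly empty set $Y$, they are joined by a path in $U_i$ with constant values on $Y$. For $i\in A$, take $\min\{u_i+\max(s,0),\,u_i'+\max(-s,0)\}$ with $s\in[-K,K]$ and $K$ large. This path lies below $\max\{u_i,u_i'\}$. For $i\in D$, change signs.
\item[(U3)] $U$ is closed under coordinatewise maxima and minima of marginals. Two profiles with the same marginals at gap $e$ can be spliced at that gap.
\item[(U4)] For $i\in A$, the marginal $z_{e,i}$ can be raised at will if $e=1$ or $z_{e-1,i}>0$. It can be lowered at will if $e=m-1$ or $z_{e+1,i}<0$. The same holds for $-u_j$ if $j\in D$. In particular, an agent in $D$ can always raise her value of $1$ or of $m$, and an agent in $A$ can always raise all her interior values by a common amount.
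\end{itemize}

To dispose of tie-breaking, let $x\in F(u)$ if there are $v^k\in\V$ with $f(v^k)=x$ whose restrictions to $\Omega$ converge to $u$. The correspondence $F$ on $U$ has nonempty values and a closed graph. Hence $F(u')\subseteq F(u)$ for all $u'$ near $u$. Also $f(v)\in F(v|_\Omega)$.

We say that $u'$ \emph{favors} $Y$ relative to $u$ if $(u'-u)(y)\geq(u'-u)(w)$ for all $y\in Y$ and $w\in\Omega\setminus Y$. It \emph{strictly favors} $Y$ if these inequalities hold with $\gg$. It favors $Y$ \emph{within} $O\supseteq Y$ if they are required only for $w\in O\setminus Y$. We write $u+s1_x$ for the profile in which all values of $x$ are raised by $s$.

\begin{lemma}\label{mon}
Suppose that $F(u)$ meets $Y$.
\begin{itemize}
\item[(i)] Let $u,u'$ belong to a product set $Q=\times_iQ_i\subseteq U$ on which $F\subseteq O$. If $u'$ favors $Y$ within $O$ relative to $u$, then $F(u')$ meets $Y$. Hence, on $Q$, $F$ depends only on the differences $u(x)-u(y)$ with $x,y\in O$.
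\item[(ii)] If $u'\in U$ strictly favors $Y$ relative to $u$, then $F(u')\subseteq Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Adding two incentive constraints gives the usual two-cycle inequality: if $f(v)=x$ and $f(v_i',v_{-i})=y$, then $(v_i'-v_i)(y)\geq(v_i'-v_i)(x)$.

(i) We may assume that only agent $i$ changes her valuation. Let $h=u_i'-u_i$ and $x\in F(u)\cap Y$, and take $v^k\to u$ with $f(v^k)=x$. For large $k$, choose $\hat v_i^k\in\V_i$ within $1/k$ of $v_i^k+h+(3/k)1_x$ on $\Omega$. Along a subsequence, $f(\hat v_i^k,v_{-i}^k)$ equals some $y\in F(u')\subseteq O$. The two-cycle inequality gives $y=x$ or $h(y)>h(x)$. In both cases $y\in Y$.

(ii) Let $w\in F(u')$. Take admissible $v$ near $u$ with $f(v)\in Y$, and $v'$ near $u'$ with $f(v')=w$. Then $v'$ strictly favors $Y$ relative to $v$. When we pass from $v$ to $v'$ one agent at a time, the two-cycle inequality keeps the outcome in $Y$.
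\end{proof}

By (ii), $x\in F(u)$ implies $F(u+s1_x)=\{x\}$ for small $s>0$. So $F$ is generically single-valued. Call $u$ a \textbf{junction} if $|F(u)|\geq3$. We record two more consequences.
\begin{itemize}
\item[(P)] Suppose that $F=\{x,y\}$ at the start of a path along which $u(y)-u(x)$ is constant. Then either $F=\{x,y\}$ along the whole path, or the path contains a junction at which $x,y\in F$. Indeed, by (i) the condition $F=\{x,y\}$ is open along the path, and the condition $F\supseteq\{x,y\}$ is closed.
\item[(H)] For each $w\in\Omega$, fix $u^w$ with $w\in F(u^w)$. Given $x<w<y$ and $u_A$, there is $u_A'$ that agrees with $u_A$ at $x$ and $y$, lies below $u_A$ outside $[x,y]$, and satisfies $w\in F(u_A',u_D^w)$. It suffices to give each agent in $A$ a high enough peak at $w$.
\end{itemize}

\subsection{The rule around a junction}

\begin{lemma}\label{local}
Let $u$ be a junction and $T=F(u)$. There is a unique $\lambda\geq0$ with $\sum_i\lambda_i=1$ such that $F(u+\delta)=\argmax_{x\in T}\lambda\cdot\delta(x)$ for all small $\delta:\Omega\to\R^N$.
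\end{lemma}

\begin{proof}
Use the supremum norm. Choose $\rho>0$ so that all profiles within $10\rho$ of $u$ lie in $U$ and have $F\subseteq T$. For distinct $x,y\in T$ and $\|\eta\|\leq9\rho$, obtain $u^{xy}(\eta)$ from $u$ by adding $\eta$ at $x$, zero at $y$, and $-10\rho\one$ elsewhere. By Lemma~\ref{mon}(ii), $F(u^{xy}(\eta))\subseteq\{x,y\}$. By the same lemma, for $\|\eta\|\leq2\rho$ there is a threshold
\[
g_{xy}(\eta)\in[\min_i\eta_i,\ \max_i\eta_i]
\]
such that $F(u^{xy}(\eta-s\one))$ is $\{x\}$ for $s$ below it and $\{y\}$ for $s$ above it. Where defined, $g_{xy}(\eta+s\one)=g_{xy}(\eta)+s$.

If $\|\delta\|\leq\rho$, the profile $u^{xy}(\delta(x)-\delta(y))$ favors each of $x$ and $y$ relative to $u+\delta$. Therefore
\begin{equation}\label{pairs}
g_{xy}(\delta(x)-\delta(y))\ \text{ is }\ \geq0\ \text{ if }x\in F(u+\delta),\quad\text{and}\quad\leq0\ \text{ if }y\in F(u+\delta).
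\end{equation}
Take distinct $x,y,w\in T$ and small $\eta,\theta$, and define $\sigma$ by $3\sigma=g_{xy}(\eta)+g_{yw}(\theta)-g_{xw}(\eta+\theta)$. Adding multiples of $\one$ to $\eta$ and $\theta$ gives small $\eta',\theta'$ with
\[
g_{xy}(\eta')=g_{yw}(\theta')=\sigma,\qquad g_{xw}(\eta'+\theta')=-\sigma.
\]
Let $\delta$ equal $\eta'$ at $x$, zero at $y$, $-\theta'$ at $w$, and $-\rho\one$ elsewhere. Then $F(u+\delta)\subseteq\{x,y,w\}$. If $\sigma\neq0$, \eqref{pairs} excludes all three alternatives. So $g_{xy}(\eta)+g_{yw}(\theta)=g_{xw}(\eta+\theta)$.

Setting $\eta=0$ or $\theta=0$, for all ordered triples, shows that all the functions $g_{xy}$ coincide near zero. The common function is additive and lies between the smallest and the largest coordinate. Hence it equals $\lambda\cdot\eta$ near zero, with $\lambda\geq0$ and $\sum_i\lambda_i=1$. Now \eqref{pairs} gives $F(u+\delta)\subseteq\argmax_T\lambda\cdot\delta$. Each maximizer $x$ is the only maximizer for $\delta+s1_x$ with $s>0$, so the closed graph gives equality. Uniqueness of $\lambda$ is clear.
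\end{proof}

We call $\lambda$ the \emph{weights} of the junction and $\{i:\lambda_i>0\}$ its \emph{support}. The set of junctions is closed in $U$, and by Lemma~\ref{local} the weights are locally constant on it. Given $\lambda$, the \emph{fiber} of $W:\Omega\to\R$ is the set of $u\in U$ with $\lambda\cdot u(x)=W(x)$ for all $x$.

\begin{lemma}\label{fiber}
A path that starts at a junction with weights $\lambda$ and stays in one fiber consists of junctions with weights $\lambda$, and $F$ is constant along it. In particular, agents outside the support can change their valuations arbitrarily without affecting $F$ or the weights.
\end{lemma}

\begin{proof}
The times at which the path is at a junction with weights $\lambda$ form a closed set. By Lemma~\ref{local}, this set is open and $F$ is locally constant on it. The last claim follows from (U2).
\end{proof}

The next lemma passes from local to global information.

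\begin{lemma}\label{global}
Let $\lambda$ be the weights of a junction whose support meets both groups or has at least three members. There are $T\subseteq\Omega$, with $|T|\geq3$, and $\kappa:T\to\R$ such that, for
\[
S(u)=\argmax_{x\in T}\,[\lambda\cdot u(x)+\kappa(x)],
\]
a profile $u$ is a junction with weights $\lambda$ if and only if $|S(u)|\geq3$. In that case $F(u)=S(u)$.
\end{lemma}

\begin{proof}
\emph{Step 1: every fiber is nonempty and path-connected.} For distinct $i,k$ in the support, let $U^{ik}$ be the part of the fiber in which $u_i$ is strictly increasing and $u_k$ is strictly decreasing. Any valuations of the other agents can be completed to a point of $U^{ik}$: take $u_k$ steep enough and solve for $u_i$. In particular, the fiber contains profiles in which all valuations are monotone and as steep as we wish.

A \emph{shift} at gap $e$ adds $s/\lambda_i$ to $u_i$ and subtracts $s/\lambda_k$ from $u_k$ at all alternatives greater than $e$, where $s\geq0$. It preserves $\lambda\cdot u$. Given two points of $U^{ik}$, join the valuations of $k$ by a segment and those of the agents other than $i,k$ by (U2), and solve for $u_i$. Large shifts at all gaps move this whole path into $U^{ik}$, and they also connect its ends to the two given points. So $U^{ik}$ is path-connected.

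Suppose that the support contains $i\in A$ and $k\in D$. By (U4), large shifts at gaps $1,2,\dots,m-1$, in that order, move any point of the fiber into $U^{ik}$ without leaving $U$.

Suppose next that the support lies in $A$, and take a point of the fiber. Each $i\in A$ has a gap $e_i$ with positive marginals before it and negative marginals after it. Choose distinct $i,k$ in the support with $e_i\geq e_k$. By (U4), large shifts at $e_i,e_i+1,\dots,m-1$ and then at $e_i-1,\dots,1$ move the point into $U^{ik}$ without leaving $U$. For a third agent $j$ of the support, $U^{ik}$ meets both $U^{ij}$ and $U^{jk}$. These intersections link all the sets $U^{ik}$. If the support lies in $D$, change signs.

\emph{Step 2.} Call $W$ \emph{critical} if its fiber contains a junction with weights $\lambda$. By Step 1 and Lemma~\ref{fiber}, the whole fiber then consists of such junctions, with a common value $G(W)$ of $F$. Choose a critical $W_0$ for which $T=G(W_0)$ has the largest cardinality, and let $\kappa=-W_0$ on $T$.

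Take any $W$, and let $S=\argmax_T(W+\kappa)$. Define $W'=\max_T(W+\kappa)-\kappa$ on $T$ and $W'=W+1$ elsewhere. Starting from a steep profile in the fiber of $W_0$, add $s(W'-W_0)$ to every valuation, for $0\leq s\leq1$. This path stays in $U$, and $W'-W_0$ is constant on $T$. The times at which it is at a junction with weights $\lambda$ and $F=T$ form an open set by Lemma~\ref{local}, and a closed set by the maximality of $T$. So $W'$ is critical and $G(W')=T$.

Now start from a steep profile in the fiber of $W'$ and add $s(W-W')$ to every valuation. The function $W-W'$ vanishes on $S$ and is negative elsewhere. By Lemma~\ref{mon}, $F=S$ for $0<s\leq1$. Thus, if $W$ is critical, $G(W)=S$ and $|S|\geq3$. Conversely, if $|S|\geq3$, this path consists of junctions. Their weights are constant, so $W$ is critical.
\end{proof}

In the setting of Lemma~\ref{global}, call $u$ \emph{regular} if $S(u)\subseteq F(u)$. A \emph{lift} of $u$ is a profile $u'\geq u$ in $U$ that equals $u$ on $S(u)$ and has $S(u')\supseteq S(u)$. We use three facts repeatedly.
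\begin{itemize}
\item Profiles with $|S|\geq3$ are regular.
\item A profile with a regular lift is regular, by Lemma~\ref{mon}(i).
\item On an open set of regular profiles, $F=S$. Indeed, $y\in F(u)$ gives $F(u+s1_y)=\{y\}$, so $S(u+s1_y)=\{y\}$ for small $s>0$, and hence $y\in S(u)$.
\end{itemize}

\subsection{The existence of junctions}

Let $O(u_A)=\bigcup_{u_D}F(u_A,u_D)$. We use the lemma of \citet{kkm}: three closed sets that cover a triangle have a common point if each contains its own vertex and each side is covered by the sets of its two endpoints.

\begin{lemma}\label{kkmlem}
Let $x=\min O(u_A)$, $y=\max O(u_A)$ and $w\in F(u_A,u_D)$, with $x<w<y$. There is $u_D'$ such that $\{x,w,y\}\subseteq F(u_A,u_D')$ and, on $O(u_A)$, $u_D'$ differs from $u_D$ only by weakly higher values of $x$ and $y$.
\end{lemma}

\begin{proof}
By Lemma~\ref{mon}(i) and (U1), we may regard $F(u_A,\cdot)$ as a correspondence with closed graph on the profiles of single-dipped valuations on $O(u_A)$. Let $H(s,s')$ be its value when every agent in $D$ raises her value of $x$ by $s\geq0$ and of $y$ by $s'\geq0$.

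Choose $K$ so large that $x\in H(s,0)$ and $y\in H(0,s)$ for $s\geq K/2$, and consider the triangle $s+s'\leq K$. We have $w\in H(0,0)$. By Lemma~\ref{mon}(i), $H(s,0)$ meets $\{x,w\}$, $H(0,s')$ meets $\{w,y\}$, and $H(s,s')$ meets $\{x,w,y\}$. If $s+s'=K$, one coordinate is at least $K/2$, so $H(s,s')$ meets $\{x,y\}$. Hence $H$ contains all three alternatives at some point.
\end{proof}

\subsection{The three cases}

The hypotheses of the next three propositions cover all possibilities, so together they prove Theorem~\ref{thm1}.

\begin{proposition}\label{pmix}
If the support of some junction meets both groups, then, in the notation of Lemma~\ref{global}, $T=\Omega$ and $F=S$ on $U$. Hence (a) holds.
\end{proposition}

\begin{proof}
Step 1 of Lemma~\ref{global} gives a profile with $S=T$ at which all valuations in $A$ are increasing. Suppose that $m\notin T$, and raise every agent's value of $m$ by a large amount. This leaves $S$ unchanged, so $F=T$. But Lemma~\ref{mon}(ii), applied to $u^m$, gives $F=\{m\}$. So $m\in T$, and symmetrically $1\in T$.

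Take any $u$. An agent in $D$ with positive weight raises her value of $1$ until $1\in S$, and her value of $m$ until $m\in S$. If now $S=\{1,m\}$, an agent in $A$ with positive weight raises her interior values until a third alternative joins $S$. The result is a lift of $u$ with $|S|\geq3$. So every profile is regular, $F=S$, and $T=\Omega$.
\end{proof}

\begin{proposition}\label{pA}
Suppose that every junction, if there is any, has its support in $A$. Then, for each $u_A$, either $F(u_A,\cdot)$ is constant or $O(u_A)$ is a contiguous pair. Hence (b) holds.
\end{proposition}

\begin{proof}
If $|O(u_A)|\geq3$, Lemmas~\ref{kkmlem} and~\ref{fiber} show that all profiles $(u_A,u_D)$ are junctions with the same value of $F$ and the same weights. By Lemma~\ref{local}, for any $u_D^1,u_D^2$ we then have
\begin{equation}\label{same}
F(\cdot,u_D^1)=F(\cdot,u_D^2)\quad\text{in a neighborhood of }u_A.
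\end{equation}
Now let $F(u_A,u_D^1)\neq F(u_A,u_D^2)$. Then $O(u_A)$ is a pair $\{x,y\}$ and is the union of these two sets. Suppose that $x<w<y$. Take $u_A'$ from (H), and a path $u_A(s)$ from $u_A$ to $u_A'$ with constant values at $x$ and $y$. Let $I$ be the set of $s$ such that $F(u_A(s),u_D^k)=F(u_A,u_D^k)$ for $k=1,2$.

If $s$ is in the closure of $I$, then $O(u_A(s))\supseteq\{x,y\}$, and equality holds by \eqref{same}. By Lemma~\ref{mon}(i), both sets $F(u_A(\cdot),u_D^k)$ are then constant near $s$. So $I$ is open and closed, and $O(u_A')=\{x,y\}$. This contradicts (H).

Finally, the subprofiles $u_A$ for which some $F(u_A,u_D)$ is a singleton form an open and dense set. This gives (b).
\end{proof}

\begin{proposition}\label{pD}
Suppose that some junction has its support in $D$ and that no support meets both groups. Then every junction has its support in $D$, and $O(u_A)=\Omega$ for each $u_A$. Moreover, (c) holds.
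\end{proposition}

\begin{proof}
Let $u^*$ be a junction with support in $D$. By Lemma~\ref{fiber}, so is $(u_A,u_D^*)$ for each $u_A$. If some junction $u$ had its support in $A$, so would $(u_A,u_D^*)$, a contradiction. Thus all junctions have their support in $D$ and are unaffected by changes in $u_A$.

For each $u_A$ we have $|O(u_A)|\geq3$. By Lemma~\ref{kkmlem}, each element of $O(u_A)$ belongs to $F$ at a junction. Hence $O(u_A)$ does not depend on $u_A$ and equals $\Omega$.

Let $w\in F(u_A,u_D)$ be interior, and take $u_D'$ from Lemma~\ref{kkmlem}. For each $u_A'$ we have $w\in F(u_A',u_D')$, and so $w\in F(u_A',u_D)$ by Lemma~\ref{mon}(i). Thus the interior elements of $F(u)$ depend only on $u_D$.

Let $C$ be the closed set of $u_D$ for which there is such an element $w$. Outside $C$, the options of $A$ lie in $\{1,m\}$. If $u_D\in C$, consider the subprofiles $\hat u_D$ that strictly favor $w$ relative to $u_D$. They form an open set with $u_D$ in its closure. For each $u_A$, comparison with $(u_A-s1_w,u_D)$ for small $s>0$ gives $F(u_A,\hat u_D)=\{w\}$. This proves (c).
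\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Otherwise Proposition~\ref{pmix} applies. All junctions have the same weights $\lambda$, so by type-anonymity $\lambda$ is constant on each group and $\lambda\gg0$. We use the cube argument of \citet{walker}.

Step 1 of Lemma~\ref{global} gives an admissible profile $v$ with $S=\{1,2\}$. Let $z=v(2)-v(1)$, and add a small $\varepsilon_i$ to each $v_i(2)$. Give each agent a high value $\varepsilon_i^H$, with $\sigma=\lambda\cdot\varepsilon^H>0$, and a low value below $\varepsilon_i^H-\sigma/\lambda_i$. Among the resulting $2^{|N|}$ profiles, $2$ is selected only when all values are high.

When $i$ moves from low to high, her transfer is unchanged unless all other agents are high. In that case it falls by her threshold $z_i+\varepsilon_i^H-\sigma/\lambda_i$. The alternating sum of the budget equations over the cube therefore gives
\[
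\sum_i(z_i+\varepsilon_i^H)=(\lambda\cdot\varepsilon^H)\sum_i1/\lambda_i
\]
for an open set of $\varepsilon^H$. So $\lambda_k\sum_i1/\lambda_i=1$ for each $k$, which is impossible with two or more agents.
\end{proof}

\section{The proof of Theorem~\ref{thm2}}\label{s6}

In Subsections~\ref{s61}--\ref{s64}, $f$ is implementable and type-anonymous, and $a,d\notin\{1,2\}$. Then $F$ is invariant under permutations within groups.

\subsection{Weights and indices}\label{s61}

\begin{lemma}\label{sym}
The weights of each junction are constant on each group.
\end{lemma}

\begin{proof}
Let $i,j$ belong to the same group. If $u_i=u_j$ at a junction, uniqueness of the weights gives $\lambda_i=\lambda_j$. If $\lambda_i>0=\lambda_j$, Lemma~\ref{fiber} allows us to replace $u_j$ by $u_i$, a contradiction. So the support is a union of groups, and Lemma~\ref{global} applies. If $i,j$ are in the support, their group has a third member $k$. Taking $u_i=u_j$ steeply increasing and solving for $u_k$ gives a point of the same fiber. It is a junction with weights $\lambda$, so $\lambda_i=\lambda_j$.
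\end{proof}

If some support meets both groups, Proposition~\ref{pmix} now yields a weighted procedure. Three cases remain: there is no junction, all supports equal $D$, or all supports equal $A$.

We obtain indices as follows. Let $L,R\subseteq\R^N$ be nonempty and invariant under permutations within groups. Call $(L,R)$ \emph{separated} if there are no $z\in L$ and $z'\in R$ with $z\gg z'$. In that case
\[
g(z)=\sup_{z'\in R}\ \min_{i\in N}\,(z_i-z_i')
\]
is nonpositive on $L$, and hence finite everywhere. It is an index, and it is nonnegative on $R$.

\begin{lemma}\label{sep}
Let $(x,y)$ be a contiguous pair or the pair $(1,m)$. Then $L=\{u(y)-u(x):x\in F(u)\}$ and $R=\{u(y)-u(x):y\in F(u)\}$ are separated.
\end{lemma}

\begin{proof}
Suppose that $x\in F(u)$, $y\in F(u')$ and $u(y)-u(x)\gg u'(y)-u'(x)$.

Let $(x,y)=(e,e+1)$. Obtain $\tilde u$ from $u$ by replacing its marginals before gap $e$ with the maxima of those of $u$ and $u'$. Obtain $\tilde u'$ from $u'$ by replacing its marginals after gap $e$ with the minima. Both lie in $U$ by (U3). By Lemma~\ref{mon}(i), $e\in F(\tilde u)$ and $e+1\in F(\tilde u')$. The marginals of $\tilde u$ are at least those of $\tilde u'$, strictly so at gap $e$. So $\tilde u$ strictly favors $\{e+1,\dots,m\}$ relative to $\tilde u'$, contradicting Lemma~\ref{mon}(ii).

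Let $(x,y)=(1,m)$, and choose $\eta$ strictly between the two differences. Normalize so that $u(1)=0$ and $u'(m)=\eta$. Define $u''$ with $u''(1)=0$ and $u''(m)=\eta$ as follows. For $i\in A$, lower the interior values of $\min\{u_i,u_i'\}$ slightly. For $j\in D$, take a single-dipped valuation with very low interior values. Then $u''$ strictly favors $1$ relative to $u$, and $m$ relative to $u'$. This contradicts Lemma~\ref{mon}(ii).
\end{proof}

A set $Y$ \emph{straddles} gap $e$ if $\min Y\leq e<\max Y$. The gap is \emph{simple} if $F$ straddles it at no junction.

\begin{lemma}\label{simple}
Suppose that every junction has its support in $A$, and let $e$ be a simple gap.
\begin{itemize}
\item[(i)] If $F(u)$ straddles $e$, then $F(u)=\{e,e+1\}$.
\item[(ii)] The sets $L=\{z_e(u):\min F(u)\leq e\}$ and $R=\{z_e(u):\max F(u)>e\}$ are separated.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $u$ is not a junction, $F(u)$ is a pair $\{x,y\}$. If $x<w<y$, Proposition~\ref{pA} allows us to assume $u_D=u_D^w$. Then (H), (U2) and (P) produce a junction at which $x,y\in F$, a contradiction.

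(ii) Suppose that $\min F(u)\leq e<\max F(u')$ and $z_e(u)\gg z_e(u')$. Take the coordinatewise maximum of the marginals of $u$ and $u'$. The resulting profile has marginals $z_e(u)$ at gap $e$, and $\max F>e$ there by Lemma~\ref{mon}(i). The set of profiles with these marginals at $e$ is connected by (U2). It is covered by the nonempty closed sets on which $\min F\leq e$ and $\max F>e$. So $F$ straddles $e$ at one of its points, where $F=\{e,e+1\}$ by (i). Using the minimum, we likewise find a profile with marginals $z_e(u')$ and $F=\{e,e+1\}$. This contradicts Lemma~\ref{sep}.
\end{proof}

\subsection{No junction: median procedures}

All gaps are simple. Lemma~\ref{simple} gives indices $g_e$ such that $\max F(u)\leq e$ if $g_e(z_e(u))<0$, and $\min F(u)>e$ if $g_e(z_e(u))>0$.

Consider vectors $z$ with no zero coordinate in $A$, and let $k(z)=|\{i\in A:z_i<0\}|$. Let $\underline q_e$ be the smallest $k(z)$ with $g_e(z)<0$, and $\overline q_e-1$ the largest $k(z)$ with $g_e(z)>0$. Small translations along $\one$ do not change $k(z)$. Hence $g_e(z)>0$ if $k(z)<\underline q_e$, and $g_e(z)<0$ if $k(z)\geq\overline q_e$. In particular $0\leq\underline q_e\leq\overline q_e\leq a+1$.

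We claim that $\overline q_{e+1}\leq\underline q_e$. Otherwise there are $z,z'$ with $g_e(z)<0<g_{e+1}(z')$ and $k(z)\leq k(z')$. After a permutation, $z_i<0$ implies $z_i'<0$ for $i\in A$. By monotonicity, we may take $z_j<0<z_j'$ for $j\in D$. By \eqref{sign} and (U1), some $u$ has marginals $z$ at gap $e$ and $z'$ at gap $e+1$. Then $\max F(u)\leq e$ and $\min F(u)>e+1$, which is absurd.

We can therefore place $a+1$ fixed locations so that, for each gap $e$, exactly $a+1-\overline q_e$ of them are $\leq^*e$ and exactly $a+1-\underline q_e$ are $\leq^*(e,e+1)$. At an admissible profile, $k=k(z_e(v))$ is the number of peaks that are at most $e$. If the median is $\leq^*e$, then $k\geq\overline q_e$ and $f(v)\leq e$. If it is $\geq^*e+1$, then $k<\underline q_e$ and $f(v)>e$. So $f$ selects the median when it is an alternative, and follows the $g_e$-choice when it is $(e,e+1)$.

\subsection{Support $D$: $D$-led procedures}

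By Lemmas~\ref{sym} and~\ref{global}, the junctions are the profiles with $|S|\geq3$, where, after rescaling, $S(u)=\argmax_T[\sum_{j\in D}u_j+\kappa]$. By Proposition~\ref{pD} and Lemma~\ref{kkmlem}, $T=\Omega$.

If $w\in F(u)$ is interior, Lemma~\ref{kkmlem} shows that $w\in S$ after some values of $1$ and $m$ are raised. So $w\in S(u)$. In particular, $F(u)\subseteq\{1,m\}$ when $S(u)$ has no interior element.

If $S(u)$ has an interior element, raising the values of $1$ and $m$ for one agent in $D$ lifts $u$ to a junction. So $S(u)\subseteq F(u)$. Equality holds: if $y\in F(u)\setminus S(u)$, then for small $s>0$ we would have $S(u)=S(u+s1_y)\subseteq F(u+s1_y)=\{y\}$.

Let $g$ be the index given by Lemma~\ref{sep} for $(1,m)$. It remains to show that $g(z)=0$ when $z$ satisfies \eqref{eqD}. Let $w$ maximize $\kappa$ among interior alternatives. Choose $u$ with $u(1)=0$, $u(m)=z$, and $u_j(w)$ just below $\max\{z_j,0\}$ for each $j\in D$. By \eqref{eqD}, $1$ and $m$ have the same score and $w$ has a higher one. Let one agent in $D$ raise her values of $1$ and $m$ equally until they join $S$. Then $1,m\in F$, so $g(z)=0$.

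\subsection{Support $A$: $A$-led procedures}\label{s64}

Now the junctions are the profiles with $|S|\geq3$, where $S(u)=\argmax_T[\sum_{i\in A}u_i+\kappa]$.

\emph{Step 1: $T$ is an interval.} Suppose that $x<w<y$, with $x,y$ consecutive in $T$. By perturbing a junction with $S=T$, we find $u$ with $u_D=u_D^w$ and $F(u)=S(u)=\{x,y\}$. Follow the path of (U2) to the subprofile given by (H). Outside $[x,y]$ this path lies below $u_A$, so $S=\{x,y\}$ throughout and no junction is met. By (P), $F=\{x,y\}$ at its end, contradicting (H).

Write $T=\{\ell,\dots,r\}$. The gaps $e\geq r$ and $e<\ell$ are simple.

\emph{Step 2: if $S(u)=\{x,y\}$ with $y>x+1$, then $u$ is regular.} Lower the valuations in $A$ outside $[x,y]$ so that they decrease away from this interval, and call the result $u'$. By (U4), an agent in $A$ can now raise her values strictly between $x$ and $y$ by a common amount. This lifts $u'$ to a junction. So $u'$ is regular, and $F(u')=\{x,y\}$ because $u'$ is not a junction. Along the path of (U2) from $u'$ to $u$ we have $S=\{x,y\}$. By (P), $F(u)=\{x,y\}$.

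\emph{Step 3: the central region.} Let $U^0$ be the open set of profiles with $z_{r-1,i}<0$ for some $i\in A$ and $z_{\ell,k}>0$ for some $k\in A$. We show that its profiles are regular, so that $F=S$ on $U^0$.

Suppose first that $S(u)=\{x\}$. If $x=r$, let $i$ raise all her values to the left of $r$ by a common amount. If $x=\ell$, let $k$ do so to the right of $\ell$. Otherwise take $j\in A\setminus\{i,k\}$. By \eqref{sign} and (U4), she can raise all her values on one side of $x$. In each case we reach a lift in $U^0$ with $|S|\geq2$.

By Step 2, only the case $S(u)=\{x,x+1\}$ is left. By the closed graph, we may assume that some agent in $A$ has a nonzero marginal at gap $x$. The definition of $U^0$ then ensures one of two things. Either $x>\ell$ and some agent in $A$ has a negative marginal at gap $x$, or $x+1<r$ and some agent in $A$ has a positive one. In the first case she raises her values to the left of $x$, and in the second those to the right of $x+1$. This lifts $u$ to a junction.

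An admissible profile outside $U^0$ has all peaks at least $r$, or all peaks at most $\ell$. By symmetry it suffices to study the open set $U^+=\{u:z_{r-1,i}>0\text{ for each }i\in A\}$.

\emph{Step 4: if $\kappa$ is maximal neither at $r-1$ nor at $r$, then $r=m$ and $F=S$ on $U^+$.} Take $u$ with all valuations increasing, and so flat up to $r$ that $\max S(u)\leq r-2$. Raising a marginal $z_{r-1,i}$, $i\in A$, until $r$ joins $S$ gives a lift that is a junction or is covered by Step 2. So $u$ is regular. If $r<m$, we could choose the values of $m$ so high that $F(u)=\{m\}$, a contradiction. Hence $r=m$.

By raising or lowering the last marginal of one agent, any $u\in U^+$ can be lifted to a profile with $m\in S$ and $|S|\geq2$. By Step 2 we may assume $S=\{m-1,m\}$. If some agent in $A$ has a negative last marginal, she raises her values to the left of $m-1$ until a junction is reached. Otherwise all earlier marginals in $A$ are positive. Multiply them by $s\in(0,1]$, keeping the values of $m-1$ and $m$ fixed. As $s\to0$, a maximizer of $\kappa$ overtakes $m-1$, so again we reach a junction. Thus all profiles in $U^+$ are regular. In this case there is no right override.

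From now on, $\kappa$ is maximal at $r-1$ or at $r$. Let $g$ be the index given by Lemma~\ref{sep} for $(m-1,m)$.

\emph{Step 5: $\min F\geq r-1$ on $U^+$.} Given $u\in U^+$, lower all marginals by a small $\varepsilon>0$. Then, for one $i\in A$, lower $z_{r-1,i}$ to $-\varepsilon$ and lower her later marginals until they are negative. The resulting profile $u'$ lies in $U^0$, and $\sum_{k\in A}u_k'$ is increasing on $T$. So $F(u')=S(u')\subseteq\{r-1,r\}$. Since $u$ strictly favors $\{r-1,\dots,m\}$ relative to $u'$, the claim follows.

\emph{Step 6: the case $r=m$.} By Step 5, $f$ follows the $g$-choice when all peaks are at $m$. Let $z$ be as in Definition~\ref{defA}(iii), and let $i$ minimize $z_i$ over $A$. Put $z_i'=-\varepsilon$ and $z_k'=z_k-\varepsilon$ for $k\neq i$. Take $u'$ with last marginals $z'$ and with all valuations in $A$ steeply increasing up to $m-1$. For small $\varepsilon>0$, $u'\in U^0$ and $S(u')=\{m\}$. So $g(z)>g(z')\geq0$, as required.

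\emph{Step 7: the case $r<m$.} We prove two claims.

First, if $e\geq r$ and $z_{e,i}(u)<0$ for some $i\in A$, then $\max F(u)\leq e$. To see this, take $u'$ with $z_e(u')=z_e(u)+\varepsilon\one$, for small $\varepsilon>0$, and with the peak of $i$ at $r-1$. Then $u'\in U^0$, so $F(u')\subseteq T$, and Lemma~\ref{simple}(ii) gives the claim.

Second, if $r-1\leq e\leq m-2$ and $z_{e,i}(u)>0$ for all $i\in A$, then $\min F(u)>e$. By Step 5 and induction on $e$, we know that $\min F(u)\geq e$. Suppose that $e\in F(u)$. Lower $z_e$ by a small $\varepsilon\one$ to obtain $u'$ with $\max F(u')\leq e$. Let $u''$ agree with $u'$ up to $e+1$ and increase from there so fast that $F(u'')=\{m\}$. Somewhere on the path of (U2) from $u'$ to $u''$, $F$ straddles the simple gap $e+1$. There $e+1\in F$ by Lemma~\ref{simple}(i), while the marginals at gap $e$ are $z_e(u)-\varepsilon\one$. This contradicts Lemma~\ref{sep}.

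Let $p\geq r$ be the leftmost peak at an admissible profile. If $p<m$, the two claims give $F=\{p\}$. If $p=m$, the second gives $F\subseteq\{m-1,m\}$, and $f$ follows the $g$-choice. This is a right override, and the proof of Theorem~\ref{thm2}(i) is complete.

\subsection{Sufficiency}

Let $f=\min\Phi$. Type-anonymity is clear. Fix an agent $i$ and the reports of the others. It suffices to attach a transfer to each outcome she can obtain so that truthful reporting is optimal. With a fixed tie-breaking order, a $g$-choice between $x$ and $y$ compares $v_i(y)-v_i(x)$ with a threshold. It is implemented by charging the threshold for $y$ when it is finite, and it does not depend on her report otherwise.

\emph{Weighted procedures.} Use the weighted Groves transfers: pay $i$ the weighted value of the outcome to the other agents plus $\kappa$, divided by her own weight.

\emph{Median procedures.} Whether $f(v)>e$ depends only on $z_e(v)$, and it does so monotonically. So $i$ faces a threshold $\tau_e\in[-\infty,\infty]$ at each gap. Charge her the sum of the finite thresholds of the gaps $e<f(v)$. Up to a term that does not depend on her report, her utility is
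\[
\sum_{e\,:\,\tau_e\text{ finite}}(z_{e,i}-\tau_e)\,1[f>e].
\]
Truthful reporting maximizes every term.

\emph{$D$-led procedures.} Let $S$ be the set of maximizers in Definition~\ref{defD}. If $i\in A$, or if no report of $i$ puts an interior alternative in $S$, she faces a constant outcome or a $g$-choice.

Otherwise $i\in D$, and some report puts an interior $w$ in $S$. Raise her values of $1$ and $m$ until both join $S$. Call the resulting profile $u$, and let $z=u(m)-u(1)$. Single-dippedness gives
\[
\sum_{j\in D}\max\{z_j,0\}>\sum_{j\in D}(u_j(w)-u_j(1))=\kappa(1)-\kappa(w),
\]
so $z$ satisfies \eqref{eqD}. Since the inequality in \eqref{eqD} is strict, $g(z')=[\sum_{j\in D}z_j'-\kappa(1)+\kappa(m)]/d$ for $z'$ near $z$. By monotonicity, $g$ has the sign of this expression for every report of $i$. So $f\in S$ for all her reports, and the transfer $\sum_{j\in D\setminus\{i\}}v_j(f)+\kappa(f)$ works.

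\emph{$A$-led procedures.} An agent in $D$ faces a constant outcome or a $g$-choice. For $i\in A$, let $b=\sum_{k\in A\setminus\{i\}}v_k+\kappa$ on $T$. If no report of $i$ triggers an override, pay her $b(f)$.

Otherwise only one of the two overrides can be triggered. The argument below works for either tie-breaking order, so assume that it is the right one. Let $\bar p\geq r$ be the leftmost peak of the other agents, and let $c$ be the smallest maximizer of $b$. By Definition~\ref{defA}(i), $c\in\{r-1,r\}$. Offer each $x\in\{\ell,\dots,\bar p\}$ with the transfer $b(\min\{x,c\})$. If $c<m=\bar p$, deduct from the transfer for $m$ the threshold $\tau\in[0,\infty]$ that the $g$-choice applies to positive values of $z_{m-1,i}$. An infinite $\tau$ means that $m$ is not offered.

Let $p$ be her peak. If $p\leq c$, her best offers are the maximizers of $v_i+b$ on $\{\ell,\dots,c\}$. For $p<r$ these are the maximizers on $T$, and $f$ selects one of them. For $p=c=r$ her best offer is $r$, and $f=r$ by Definition~\ref{defA}(ii) if $r<m$ and by (iii) if $r=m$.

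If $p>c$, the override applies. Her best offer is $\min\{p,\bar p\}$ unless $p=\bar p=m$, in which case it is $m-1$ or $m$ according to the threshold $\tau$. This is what $f$ selects, which proves Theorem~\ref{thm2}(ii). \qed

\section{Concluding remarks}\label{s7}

With finitely many sites and quasi-linear utilities, compensations remove the two-step structure of \citet{agv} and \citet{gallo} in only one way. Unless the rule is an affine maximizer, one group still narrows the choice to at most two alternatives for generic reports. A type-anonymous rule that avoids this cannot balance the budget.

Theorem~\ref{thm1} holds for groups of any size, but the restriction on sizes in Theorem~\ref{thm2} cannot simply be dropped. With two single-peaked agents and at least three sites, maximize a weighted sum that gives weight $2$ to the agent whose peak is further left and weight $1$ to the other. This rule is anonymous and belongs to none of the four families. To implement it, let $p$ be the peak of the other agent $j$, and pay $i$ the amount $\frac12(v_j(x)-v_j(p))$ for $x\leq p$ and $2(v_j(x)-v_j(p))$ for $x\geq p$.

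We have not listed the rules for groups of one or two agents, nor all the admissible ways of breaking ties. We have also not treated a continuum of sites, where ties among three alternatives would have to be replaced by a limiting notion.

\end{document}
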